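# Round robin stabilization at every switching time: two inputs versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under round-robin scheduling, the $m$ inputs of a control system act one at a time, each for $\tau$ units of time. We ask whether a single static feedback can be stabilizing for every $\tau>0$. For controllable linear systems with two inputs the answer is yes, with any prescribed exponential decay rate. For each $m\ge3$ it is no in general: we construct a controllable linear system with $m$ independent inputs for which every gain is destabilized by some $\tau$. The obstruction is a resonance. For a chain of $d$ integrators that is actuated a fraction $1/m$ of the time, with $m\geq 3$ fixed, the largest Floquet multiplier over all $\tau$, minimized over nominally stabilizing gains, has modulus $(m-1)^d$ up to a factor polynomial in $d$. The obstruction disappears if the switching time follows a fixed periodic pattern with $\lfloor\log_2m\rfloor+1$ distinct values. Every controllable linear system then has a gain that is stabilizing at every time scaling of the pattern. Local versions of the positive results hold for control-affine systems with a stabilizable linearization.

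## 1. Introduction

Consider a control-affine system on $\mathbb R^d$ with $m\ge2$ scalar inputs,
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i. \tag{1.1}$$
Suppose that the inputs share a resource, so that only one of them can be nonzero at a time. Maheshwari, Srikant and Chatterjee [MSC19] implement a nominal stabilizing feedback under this constraint in two steps:

- (I) each component of the feedback is multiplied by $m$;
- (II) the components are switched on in cyclic order, each for $\tau$ units of time.

They prove that a hyperbolic, asymptotically stable equilibrium remains stable if the *switching time* $\tau$ is small enough. Their simulations indicate that it can become unstable otherwise.

In that work the nominal feedback is given. If we are free to choose it, we can ask whether any restriction on $\tau$ is needed.

> *Is there one feedback whose round-robin implementation is stable for every switching time $\tau>0$?*

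Such a feedback could be installed without knowing the speed of the scheduler. We show that the answer depends on the number of inputs.

- With two inputs, every controllable linear system has such a gain, whatever its dimension and however unstable its drift (Theorem 2.2).
- With three or more inputs, some controllable linear systems have none (Theorem 2.4). The cause is a resonance whose exponential order we determine (Theorem 2.3).
- With any number of inputs, the positive answer returns if the switching time runs through a fixed pattern of about $\log_2m$ values (Theorem 2.5).

The earlier results that we know of fall into three groups.

- *Fast or slow switching.* Averaging gives stability for small $\tau$ [Kha02, Chapter 10]. Both extreme regimes are treated in [Gök04], and [MC26] gives recent explicit bounds on admissible periods. Intermediate rates can be unstable even when both extremes are stable, as [LMR14] shows for random switching.
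- *Gains adapted to the schedule.* Colonius and Mazanti [CM19] obtain arbitrary decay rates for controllable plants that are actuated one at a time. Their model includes periodic schedules, but the gain is chosen after the switching law. In [CGLW05] the gain depends on a bound for the switching frequency.
- *Restrictions on the drift.* Sparse stabilization of dissipative systems is established in [CPRT17]. For a neutrally stable linear drift, one gain works under every persistently exciting signal [CCLS08].

The closest work is that of Chitour and Sigalotti [CS10]. They consider $\dot x=Ax+\alpha(t)bu$, where $\alpha$ takes values in $[0,1]$ and has integral at least $\mu$ on each window of length $T$. They obtain arbitrary decay rates when $\mu/T$ exceeds a dimension-dependent threshold. In the plane, they show that overshoot limits the rate when $\mu/T$ is small. Their signals are much more general than ours, but their gains depend on $T$. Our positive results have no bound on the period and hold at duty cycle $1/2$ in every dimension. Our negative results use only the plain round-robin signal.

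The design uses widely separated poles, added one at a time, in the spirit of Fisher and Fuller [FF58] and of singular perturbation theory. The lower bound comes from two identities for the trace of the monodromy matrix, integrated over all switching times. They play a role similar to that of Bode's sensitivity integral.

The results are stated in §2 and illustrated in §3, and §4 lists open questions. All proofs are in the appendices.

### Notations

We write $\rho(\cdot)$ for the spectral radius, $e_i$ for the standard basis vectors, and $\|g\|_\infty=\sup_{t\ge0}|g(t)|$. The $d\times d$ matrix $N$ has ones on the superdiagonal and zeros elsewhere. For a monic real polynomial $p$, the companion matrix $F_p$ has ones on the superdiagonal, its other nonzero entries in the last row, and characteristic polynomial $p$. We put
$$T_n(z)=\sum_{k=0}^n z^k/k!.$$
In matrix products, factors with larger index stand to the left. An *exponential polynomial* is a finite sum $\sum_\mu P_\mu(\tau)e^{\mu\tau}$ with nonzero polynomials $P_\mu$ and distinct *exponents* $\mu\in\mathbb C$. This representation is unique. If the sum is bounded on $[0,\infty)$, then no exponent has positive real part.

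## 2. Main Results

### 2.1. Stability Definitions

Let $B=(b_1,\dots,b_m)$, and let the gain $K$ have rows $k_1,\dots,k_m$. While input $i$ is on, the system $\dot x=Ax+Bu$ evolves by
$$\dot x=G_ix,\qquad G_i:=A+m\,b_ik_i .$$
A *round* consists of one slot for each input, in the order $1,\dots,m$. A *pattern* is a finite sequence $w=(w_1,\dots,w_R)$ of positive numbers. At *scale* $\tau$, it prescribes $R$ rounds, repeated periodically, in which every slot of round $l$ has length $w_l\tau$.

The *constant pattern* $w=(1)$ is the scheme (I)–(II). Its monodromy matrix is
$$M(\tau)=e^{\tau G_m}\cdots e^{\tau G_1}. \tag{2.1}$$

**Definition 2.1.** Fix a pattern $w$.

- (D-a) $K$ is an *all-scale stabilizer* if, at every scale $\tau>0$, the monodromy matrix has spectral radius less than $1$.
- (D-b) $K$ is a *robust all-scale stabilizer with rate* $\gamma>0$ if there is $\varepsilon\in(0,1)$ such that
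$$\rho\Big(\prod_{l=1}^R\prod_{i=1}^m e^{t_{l,i}G_i}\Big)\le \exp\Big(-\gamma\sum_{l,i}t_{l,i}\Big)$$
whenever $\tau>0$ and $|t_{l,i}-w_l\tau|\le\varepsilon w_l\tau$ for all $l,i$.

In (D-b) the decay rate is uniform in $\tau$. We do not require the overshoot to be uniform, since an unstable mode grows while it waits for its input.

### 2.2. Premise

For statements about (1.1) we assume the following.

- (P-i) The maps $f,g_1,\dots,g_m$ are continuously differentiable, and $f(0)=0$.
- (P-ii) The pair $A=Df(0)$, $B=(g_1(0),\dots,g_m(0))$ is stabilizable.

These conditions hold in the setting of [MSC19] whenever the nominal feedback is differentiable at $0$. All feedbacks below are static state feedbacks.

### 2.3. Main Results

#### 2.3.1. Two inputs under a constant switching time

Our first result is proved in Appendix B.1.

**Theorem 2.2.** *Let $m=2$ and consider the constant pattern. If $(A,B)$ is controllable, then for every $\gamma>0$ there is a robust all-scale stabilizer with rate $\gamma$. If $(A,B)$ is stabilizable, there is one for some $\gamma>0$.*

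The following heuristic explains the number two. Consider a chain of integrators whose input is on for a time $\tau$ and off for a time $r\tau$, where $r=m-1$. While the input is off, the state follows the Taylor polynomial of its previous motion. If the poles are widely separated, a pole $-\lambda$ therefore produces a multiplier close to
$$e^{-s}T_n(-rs),\qquad s=\lambda\tau,$$
where $n$ is the number of faster poles. For $r=1$ this has modulus below $1$ for all $n$ and all $s>0$, since $|T_n(-s)|\le T_n(s)<e^s$. For $r=2$ and $n=s=3$ it equals $-23e^{-3}<-1$.

#### 2.3.2. Three or more inputs under a constant switching time

For long chains, no other placement of the poles avoids this resonance. For real $r>0$ define
$$\mathcal P(d,r):=\inf_p\ \sup_{\tau>0}\ \rho\big(e^{r\tau N}e^{\tau F_p}\big),$$
where $p$ ranges over the monic real Hurwitz polynomials of degree $d$. The next result is proved in Appendix B.2.

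**Theorem 2.3.** *Let $d\ge2$. If $r\le1$, then $\mathcal P(d,r)=1$. If $r>1$, then every such $p$ satisfies*
$$\sup_{\tau>0}\big|\operatorname{tr}\big(e^{r\tau N}e^{\tau F_p}\big)\big|\ \ge\ \frac{r^d-1}{60(r+1)d^3}, \tag{2.2}$$
*and*
$$\frac{r^d-1}{60(r+1)d^4}\ \le\ \mathcal P(d,r)\ \le\ r^{d-1}.$$

Thus $1/2$ is the smallest duty cycle $1/(1+r)$ at which chains of every length escape the resonance.

Theorem 2.3 does not by itself settle the question for $m$ independent inputs. The other inputs could store information in the states that they control, for the first input to use later. We therefore build a plant in which such couplings cannot help. It consists of a chain with state $x_1\in\mathbb R^d$ and of $m-1$ scalar systems:
$$\dot x_1=(a_1I+N)x_1+e_du_1,\qquad \dot x_j=a_jx_j+u_j\quad(2\le j\le m). \tag{2.3}$$
This plant is controllable, its input matrix has full column rank, and its dimension is $d+m-1$. The following theorem is proved in Appendix B.3.

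**Theorem 2.4.** *Let $m\ge3$, $d\ge2$ and $r=m-1$. There is $\delta=\delta(m,d)>0$ with the following property. If $a_1,\dots,a_m\in(1,1+\delta)$ are linearly independent over $\mathbb Q$, then for the plant (2.3) and every gain $K$,*
$$\sup_{\tau>0}\rho(M(\tau))\ \ge\ \frac1{d+r}\Big(\frac{r^d-1}{60\,m\,d^3}-r\Big).$$
*For $d=30$ the right side exceeds $1$. In that case every gain gives an exponentially unstable system for some constant switching time.*

The gain here is arbitrary. Each input may use the whole state, and $A+BK$ need not be Hurwitz.

#### 2.3.3. Any number of inputs under a patterned switching time

In the heuristic above, each pole resonates only in a limited band of switching times. Rounds outside that band can make up for the loss. This leads to the next result, proved in Appendix B.4.

**Theorem 2.5.** *For every $m\ge2$ there is a pattern with $\lfloor\log_2m\rfloor+1$ distinct entries, depending only on $m$, such that:*

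- *every controllable pair with $m$ inputs has a robust all-scale stabilizer with any prescribed rate;*
- *every stabilizable pair with $m$ inputs has one with some positive rate.*

*For pairs of dimension at most $d$, the same holds with a pattern that has $\lceil\log_2m\rceil$ distinct entries and depends on $m$ and $d$.*

The inputs keep their cyclic order, and each still receives the fraction $1/m$ of the time. For $m=3$, two distinct switching times suffice, and by Theorem 2.4 one does not.

#### 2.3.4. Control-affine systems

Linearization gives the following statement, proved in Appendix B.5.

**Corollary 2.6.**

*(a) Let (1.1) satisfy (P-i) and (P-ii). Use the constant pattern if $m=2$, and the pattern of Theorem 2.5 otherwise. Then there is one linear feedback for which the origin of the scheduled system is locally exponentially stable at every scale $\tau>0$. The basin of attraction may depend on $\tau$.*

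*(b) For the plant of Theorem 2.4 with $d=30$, every continuously differentiable feedback with $u(0)=0$ leaves the origin unstable for some constant switching time.*

## 3. Examples

### 3.1. Double integrators sharing an actuator

For chains of length two the threshold can be found exactly. The proof is in Appendix B.6.

**Proposition 3.1.** *Consider $m\ge2$ double integrators $\ddot y_i=u_i$ under the constant pattern, where $u_i$ is a linear function of $(y_i,\dot y_i)$ only. An all-scale stabilizer of this form exists if and only if $m\le4$. If $m\le3$, it suffices that each loop has negative real poles while it is on.*

### 3.2. Attitude control of a spacecraft

The spacecraft in [MSC19] has three torques and the feedback $u=-k_Pq_v-k_D\omega$. Here $q_v$ is the vector part of the attitude quaternion and $\omega$ is the angular velocity. The linearization at rest consists of three double integrators. While the torque about an axis of inertia $J$ is on, that axis has characteristic polynomial
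$$z^2+\frac{3k_D}{J}z+\frac{3k_P}{2J}.$$
By Proposition 3.1 and linearization, the rest attitude is locally exponentially stable for every switching time if $k_P,k_D>0$ and $3k_D^2\ge2k_PJ_{\max}$.

The values used in [MSC19] are $J\in\{70,100,150\}$, $k_P=0.5$ and $k_D=0.1$. For $J=70$ and $\tau=18$, the quantity $H$ in (B.5) is approximately $1.25$. Since this exceeds $1/2$, the rest attitude is unstable at that switching time. With the same $k_P$, any $k_D\ge\sqrt{50}$ makes it stable at every switching time.

## 4. Concluding remarks and future research directions

For controllable linear systems with two inputs, the restriction to fast switching can always be removed by the choice of gain. With three or more inputs it sometimes cannot, but a fixed modulation of the switching time removes it.

Several questions remain open.

- Proposition A.4 and the inequalities $|T_n(-2s)|<e^s$, valid for $n\le2$ and $s>0$, give $\mathcal P(d,2)=1$ for $d\le3$. Theorem 2.3 gives $\mathcal P(d,2)>1$ for $d\ge27$. We do not know what happens in between.
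- We have not shown that the number of switching times in Theorem 2.5 must grow like $\log_2m$.
- The plant (2.3) is special. Theorem 2.4 does not address generic pairs, nor dynamic or nonsmooth feedback.
- Our gains have widely separated poles and may be large. It would be useful to bound them.

## Appendix A. Essential Ingredients

### A.1. Stability at all scales is an open condition

**Lemma A.1.** *Let $X_1,\dots,X_n$ be square matrices such that*

- *(i) $\sum_lX_l$ is Hurwitz;*
- *(ii) the spectral abscissas of the $X_l$ have negative sum;*
- *(iii) $\rho(\prod_le^{\tau X_l})<1$ for all $\tau>0$.*

*Then (iii) holds for all tuples sufficiently close to $(X_l)$.*

*Proof.* For nearby tuples $(X_l')$ and small $\tau$, the product is $I+\tau\sum X'_l+O(\tau^2)$, uniformly in the tuple. In the norm given by a quadratic Lyapunov function for $\sum X_l$, it is thus a strict contraction for $0<\tau\le\tau_0$. Here $\tau_0$ does not depend on the tuple.

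Choose $s_l$ larger than the spectral abscissa of $X_l$, with $\sum s_l<0$. Nearby tuples satisfy $\|e^{\tau X'_l}\|\le Ce^{s_l\tau}$. Hence the product has norm below $1$ for $\tau\ge\tau_1$, again uniformly. On $[\tau_0,\tau_1]$, use compactness and the continuity of $\rho$. ∎

### A.2. A reverse Markov inequality

We use the classical Müntz–Szász distance formula [BE95, §4.2]. Let $s>0$ and $\operatorname{Re}\beta_l>0$. In $L^2(0,\infty)$, the distance from $e^{-st}$ to the solution space of $\prod_l(\frac{d}{dt}+\beta_l)y=0$ is
$$(2s)^{-1/2}\prod_l\frac{|s-\beta_l|}{|s+\beta_l|}.$$
The case of repeated $\beta_l$ follows by continuity.

**Lemma A.2.** *Let $\operatorname{Re}\lambda_l<0$ for $1\le l\le n$, and put $\Lambda=\sum_l|\lambda_l|^{-1}$. Every solution of $\prod_l(\frac d{dt}-\lambda_l)g=0$ satisfies $\|g\|_\infty\le4\Lambda\|g'\|_\infty$.*

*Proof.* The solution space is invariant under translation, so it suffices to bound $g(0)$. Take $s=1/(2\Lambda)$ and $\beta_l=s-\lambda_l$. The product in the distance formula is at least $\prod_l(1+2s/|\lambda_l|)^{-1}\ge e^{-1}$. Hence
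$$e^{-1}\Lambda^{1/2}|g(0)|\le\big\|e^{-st}(g(t)-g(0))\big\|_{L^2}\le\|g'\|_\infty\|te^{-st}\|_{L^2}=\sqrt2\,\Lambda^{3/2}\|g'\|_\infty .$$
Finally, $e\sqrt2<4$. ∎

### A.3. Taylor polynomials of the exponential

**Lemma A.3.** *For $n\ge1$ and $x>0$, put $h_n(x)=x^{-1}\log|T_n(-x)|$. Let $0<\delta<1$. Then*
$$h_n(x)\le-1+\delta\quad\text{if }x\le\delta n/4,\qquad h_n(x)\le\delta\quad\text{if }x\ge4n/\delta^2,$$
*and $\sup_{x>0}h_n(x)<1$.*

*Proof.* Put $y=x/n$. If $y\le\delta/4$, then $e^xx^n/n!\le(ye^{1+y})^n\le\delta$. Taylor's theorem gives
$$|T_n(-x)|\le e^{-x}+\frac{x^{n+1}}{(n+1)!}\le e^{-x}(1+\delta x)\le e^{-(1-\delta)x}.$$
If $y\ge1$, then $T_n(x)\le y^nT_n(n)\le(ey)^n$. Hence $h_n(x)\le(1+\log y)/y\le2/\sqrt y$, which gives the second bound. On the remaining compact interval, use $|T_n(-x)|\le T_n(x)<e^x$. ∎

### A.4. Widely separated poles

If $\deg p=d$, then $e_i^\top F_p^k=e_i^\top N^k$ for $k\le d-i$. Also $e_i^\top N^k=0$ for $k>d-i$. Hence
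$$e_i^\top e^{tN}=e_i^\top T_{d-i}(tF_p),\qquad 1\le i\le d. \tag{A.1}$$
Both the design and the lower bound rest on this identity.

Given positive on-times $\alpha_1,\dots,\alpha_R$ and positive off-times $\beta_1,\dots,\beta_R$, define
$$\Phi_n(s)=\prod_{l=1}^RT_n(-\beta_ls)\,e^{-\alpha_ls}. \tag{A.2}$$

**Proposition A.4.** *Let $\varrho\ge1$. Suppose that $|\Phi_n(s)|<\varrho$ for all $s>0$ and $0\le n<d$. Then there are a monic $p$ of degree $d$ with negative real roots and a constant $C$ with the following property. For all $\tau>0$ and $|\mu|\ge\varrho$, the inverse below exists and satisfies*
$$\Big\|\Big(\mu I-\prod_{l=1}^Re^{\beta_l\tau N}e^{\alpha_l\tau F_p}\Big)^{-1}\Big\|\le\frac C{\min(\tau,1)} .$$

*Proof.* We have $\Phi_n(0)=1$, $\Phi_n'(0)<0$, and $\Phi_n(s)\to0$ as $s\to\infty$. So there is $c>0$ such that
$$|\mu-\Phi_n(s)|\ge c\min(s,1)\qquad(s>0,\ |\mu|\ge\varrho,\ n<d). \tag{A.3}$$

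For $p$ of degree $j\le d$, let $E_p(t)$ be the $j\times j$ matrix whose $i$th row is $e_i^\top T_{d-i}(tF_p)$. Put
$$M_p(\tau)=\prod_lE_p(\beta_l\tau)e^{\alpha_l\tau F_p}.$$
By induction on $j$, we construct $p$ with negative real roots such that
$$\|(\mu I-M_p(\tau))^{-1}\|\le C/\min(\tau,1)\qquad(\tau>0,\ |\mu|\ge\varrho). \tag{A.4}$$
By (A.1), the case $j=d$ is the proposition. For $j=1$ take $p(z)=z+1$. Then $M_p=\Phi_{d-1}$, and (A.3) applies.

Suppose that $p$ has degree $j<d$ and satisfies (A.4). Put
$$F=F_p,\qquad n=d-j-1,\qquad \tilde p(z)=(z+\lambda)p(z),$$
where $\lambda\ge\max(1,2\|F\|)$. Write $\epsilon_1=\min(\tau,1)$ and $\epsilon_\lambda=\min(\tau,1/\lambda)$. The constants implied by $O(\cdot)$ below do not depend on $t$, $\tau$, $\lambda$ or $\mu$.

• **Step-I: coordinates.** Let $\varphi=e_j^\top F$. Use the coordinates $x=(x_1,\dots,x_j)$ and $\eta=x_{j+1}-\varphi x$. The flow of $F_{\tilde p}$ becomes $\dot x=Fx+e_j\eta$, $\dot\eta=-\lambda\eta$. For an entire function $g$ we therefore have
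$$g(F_{\tilde p})=\begin{pmatrix}g(F)&v_g\\0&g(-\lambda)\end{pmatrix},\qquad v_g=(F+\lambda I)^{-1}\big(g(F)-g(-\lambda)I\big)e_j .$$
Take $g_i(z)=T_{d-i}(tz)$, and let $v(t)\in\mathbb R^j$ have entries $e_i^\top v_{g_i}$. Since $x_{j+1}=\varphi x+\eta$, in the new coordinates
$$E_{\tilde p}(t)=\begin{pmatrix}E_p(t)&v(t)\\ \varphi\big(T_n(tF)-E_p(t)\big)&T_n(-\lambda t)+\varphi\big(v_{g_{j+1}}-v(t)\big)\end{pmatrix}.$$

• **Step-II: estimates.** We use three facts.

- The lower left block is a polynomial in $t$. It vanishes at $0$ and does not depend on $\lambda$.
- Since $\|(F+\lambda I)^{-1}\|\le2/\lambda$, each $v_{g_i}$ is $O(t(1+\lambda t)^d)$. For $t=\beta_l\tau$, this gives $v_{g_i}e^{-\lambda\alpha_l\tau}=O(\epsilon_\lambda)$.
- The upper right block of $e^{\alpha_l\tau F_{\tilde p}}$ is $\int_0^{\alpha_l\tau}e^{(\alpha_l\tau-s)F}e_je^{-\lambda s}\,ds$. It is $O(\epsilon_\lambda e^{-c'\tau})$ for some $c'>0$, because $F$ is Hurwitz.

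Together they yield
$$E_{\tilde p}(\beta_l\tau)e^{\alpha_l\tau F_{\tilde p}}=\begin{pmatrix}E_p(\beta_l\tau)e^{\alpha_l\tau F}&O(\epsilon_\lambda)\\O(\epsilon_1)&T_n(-\beta_l\lambda\tau)e^{-\alpha_l\lambda\tau}+O(\epsilon_\lambda)\end{pmatrix}.$$
The diagonal blocks are uniformly bounded. Multiplying the $R$ factors gives
$$M_{\tilde p}(\tau)=\begin{pmatrix}M_p(\tau)+O(\epsilon_1\epsilon_\lambda)&O(\epsilon_\lambda)\\O(\epsilon_1)&\Phi_n(\lambda\tau)+O(\epsilon_\lambda)\end{pmatrix}.$$

• **Step-III: inversion.** Note that $\min(\lambda\tau,1)=\lambda\epsilon_\lambda\ge\epsilon_1$. By (A.3), for large $\lambda$ the lower right entry of $\mu I-M_{\tilde p}(\tau)$ has modulus at least $c\lambda\epsilon_\lambda/2$. The Schur complement of this entry is then
$$\mu I-M_p(\tau)+O(\epsilon_1/\lambda).$$
By (A.4), for large $\lambda$ this matrix is invertible, with inverse $O(1/\epsilon_1)$, for all $\tau$ and $\mu$ at once. Fix such a $\lambda$. The block inversion formula shows that all four blocks of $(\mu I-M_{\tilde p}(\tau))^{-1}$ are $O(1/\epsilon_1)$. This completes the induction. ∎

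### A.5. Two integral identities

Let $p$ be Hurwitz of degree $d\ge2$, with roots $\lambda_i$. Put $\nu_i=-1/\lambda_i$, and write
$$p(z)/p(0)=\prod_i(1+\nu_iz)=1+\sigma_1z+\dots+\sigma_dz^d.$$
All the $\sigma_k$ are positive. Define
$$U_n=\sum_{k=0}^n(-r)^k,\qquad V_n=\sum_{k=0}^n(k+1)(-r)^k.$$

**Proposition A.5.** *The function $\theta(\tau)=\operatorname{tr}(e^{r\tau N}e^{\tau F_p})$ satisfies*
$$\int_0^\infty\theta\,d\tau=U_{d-1}\sigma_1,\qquad\int_0^\infty\tau\theta\,d\tau=V_{d-1}\sigma_1^2-(V_{d-1}+V_{d-2})\sigma_2 .$$

*Proof.* Put $Z=-F_p^{-1}$. For integers $j,k\ge0$,
$$\int_0^\infty\tau^j\frac{(r\tau F_p)^k}{k!}e^{\tau F_p}\,d\tau=(-r)^k\frac{(k+j)!}{k!}Z^{j+1}.$$
By (A.1), the two integrals therefore equal $\sum_iU_{d-i}Z_{ii}$ and $\sum_iV_{d-i}(Z^2)_{ii}$.

The first row of $Z$ is $(\sigma_1,\dots,\sigma_d)$, and its $i$th row is $-e_{i-1}^\top$ for $i\ge2$. Hence the diagonal of $Z$ is $(\sigma_1,0,\dots,0)$, and that of $Z^2$ is $(\sigma_1^2-\sigma_2,-\sigma_2,0,\dots,0)$. ∎

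## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 2.2

We prove a criterion for general patterns, which is used again in B.4. At scale $1$, the successive on-times and off-times of input $i$ are
$$\alpha_l=w_l,\qquad\beta_l=(m-i)w_l+(i-1)w_{l+1},\qquad w_{R+1}:=w_1. \tag{B.1}$$

**Lemma B.1.** *Suppose that, for each input $i$, the functions (A.2) built from (B.1) satisfy $|\Phi_n(s)|<1$ for $s>0$ and $n<d$. Then every controllable pair of dimension at most $d$ has a robust all-scale stabilizer with any prescribed rate. Every stabilizable pair of dimension at most $d$ has one with some positive rate.*

*Proof.* • **Step-I: reduction to one input.** We use the standard triangular form [Lue67]. Let $\mathcal V_i$ be the controllable subspace of $(A,(b_1,\dots,b_i))$, and let $\mathcal V_0=0$. In a basis adapted to this flag, $A$ is block upper triangular. The pair $(A_i,\bar b_i)$ induced on $\mathcal V_i/\mathcal V_{i-1}$ is controllable. The remaining uncontrollable block, if there is one, is Hurwitz, and we take $\gamma$ below its decay rate.

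Let $k_i$ depend only on the coordinates of block $i$, with $k_i=0$ if that block is empty. Since $b_i\in\mathcal V_i$, the matrix $b_ik_i$ is block upper triangular, and only its $i$th diagonal block can be nonzero. The monodromy matrix is therefore block upper triangular. Up to a cyclic permutation of factors, its $i$th diagonal block is
$$\prod_le^{\beta'_l\tau A_i}\,e^{\alpha'_l\tau(A_i+m\bar b_ik_i)}. \tag{B.2}$$
Here $\alpha_l'$ and $\beta_l'$ differ from (B.1) by a relative error of at most $\varepsilon$. It suffices to treat each block separately.

• **Step-II: the chain.** Apply Proposition A.4 with $\varrho=1$ in the dimension of block $i$, and put $F=F_p$. The tuple $(\alpha_1F,\beta_1N,\dots,\alpha_RF,\beta_RN)$ satisfies (ii) and (iii) of Lemma A.1.

To check (i), let $X$ be the sum of the tuple. Suppose that $Xv=\zeta v$ with $v\ne0$ and $\operatorname{Re}\zeta\ge0$. Then $|e^{\tau\zeta}|\ge1$, and $(e^{\tau\zeta}I-M_p(\tau))v=O(\tau^2)$ as $\tau\to0$. This contradicts (A.4).

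• **Step-III: a general drift.** We use the usual high-gain scaling, as in [CS10]. Put $(A_i,\bar b_i)$ in controller companion form, and let $\Delta=\operatorname{diag}(1,\nu,\nu^2,\dots)$. Then
$$A^{(\nu)}:=\nu^{-1}\Delta^{-1}A_i\Delta\to N\quad\text{as }\nu\to\infty.$$
Choose $k_i$ so that $A_i+m\bar b_ik_i=\nu\Delta F\Delta^{-1}$. This is possible because the right side is a companion matrix.

Multiply (B.2) by $\exp(\gamma\tau\sum_l(\alpha_l'+\beta_l'))$. The result is similar to
$$\prod_le^{\nu\tau\beta_l'(A^{(\nu)}+\gamma I/\nu)}\,e^{\nu\tau\alpha_l'(F+\gamma I/\nu)} .$$
For large $\nu$ and small $\varepsilon$, Lemma A.1 shows that this matrix has spectral radius below $1$ for all $\tau>0$. ∎

For $m=2$ and the constant pattern, we have $|\Phi_n(s)|=e^{-s}|T_n(-s)|<1$ for all $n$ and $s>0$. Theorem 2.2 follows. ∎

### B.2. Proof of Theorem 2.3

• **Step-I: upper bounds.** For $s>0$ we have $e^{-s}|T_n(-rs)|<\max(1,r)^n$. Proposition A.4 thus gives $\mathcal P(d,r)\le\max(1,r)^{d-1}$. Letting $\tau\to0$ shows that $\mathcal P(d,r)\ge1$.

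It remains to prove (2.2) for $r>1$, since $|\operatorname{tr}|\le d\rho$. Put $Q=(r^d-1)/(r+1)$, and use the notation of A.5. If $r^d<2$, then $Q<1$ and (2.2) follows from $\theta(0)=d$. We therefore assume $r^d\ge2$, which implies $Q\ge r^{d-1}/4$.

• **Step-II: the integrals are controlled by $\|\theta\|_\infty$.** Put $S=(\sigma_1^2+2\sigma_2)^{1/2}$. Since $\operatorname{Re}\nu_i>0$,
$$\sum_i|\nu_i|^2=2\sum_i(\operatorname{Re}\nu_i)^2-\sum_i\nu_i^2\le2\sigma_1^2-(\sigma_1^2-2\sigma_2)=S^2 .$$
Hence $\sum_i|\nu_i|\le\sqrt d\,S$.

The function $\theta$ is annihilated by $p(\frac d{d\tau})^d$. So are $\theta_1(t)=\int_t^\infty\theta$ and $\theta_2(t)=\int_t^\infty\theta_1$. For this operator $\Lambda\le d^{3/2}S$. Applying Lemma A.2 to $\theta_1$ and then to $\theta_2$ gives
$$\Big|\int_0^\infty\theta\Big|\le4d^{3/2}S\|\theta\|_\infty,\qquad\Big|\int_0^\infty\tau\theta\Big|=|\theta_2(0)|\le16d^3S^2\|\theta\|_\infty. \tag{B.3}$$

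• **Step-III: the integrals cannot both be small.** Summing the geometric series gives $|U_{d-1}|\ge Q$. The terms of $V_{d-1}$ alternate in sign and increase in modulus, so $|V_{d-1}|\le dr^{d-1}\le4dQ$. Direct summation also gives
$$V_{d-1}+V_{d-2}=\frac{2+(-r)^{d-1}\big(d(r^2-1)+2r\big)}{(1+r)^2}.$$
Therefore $|V_{d-1}+V_{d-2}|\ge dr^{d-1}(r-1)/(r+1)\ge Q$.

Combining Proposition A.5, (B.3) and $\sigma_1\le S$, we obtain
$$Q\sigma_1^2\le4d^{3/2}S^2\|\theta\|_\infty,\qquad Q\sigma_2\le16d^3S^2\|\theta\|_\infty+4dQ\sigma_1^2 .$$
Consequently
$$QS^2=Q(\sigma_1^2+2\sigma_2)\le\big(4d^{3/2}+32d^3+32d^{5/2}\big)S^2\|\theta\|_\infty\le60d^3S^2\|\theta\|_\infty .$$
This is (2.2). ∎

### B.3. Proof of Theorem 2.4

The proof has three parts. If $\rho(M(\tau))$ is bounded, then each input stabilizes its own subsystem (Steps I and II). The couplings between subsystems then drop out of the trace (Step III). Finally, Theorem 2.3 applies (Step IV).

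Let $D=d+m-1$. Denote the subsystems of (2.3) by $(A_i,\bar b_i)$, so that $(A_1,\bar b_1)=(a_1I+N,e_d)$ and $(A_j,\bar b_j)=(a_j,1)$ for $j\ge2$. Write $mk_ix=\sum_jk_{ij}x_j$, and put $F_i=A_i+\bar b_ik_{ii}$. The matrix $G_i$ differs from $A$ only in block row $i$. Its spectrum consists of the eigenvalues of $F_i$ and the $a_j$ with $j\neq i$.

We may assume that $\sup_\tau\rho(M(\tau))<\infty$. For $1\le k\le D$, let $c_k(\tau)$ be the $k$th elementary symmetric function of the eigenvalues of $M(\tau)$. Each $c_k$ is a bounded exponential polynomial, so it has no exponent with positive real part.

• **Step-I: moving the exponents.** We move all the $a_j$ to $0$ while preserving every coincidence among the exponents. Such a map is a Freiman homomorphism [TV06, §5.3]. Applying it to eigenvalues while keeping the spectral projections follows Chevalley's construction of replicas.

Let $\xi\in\mathbb C^{m+D}$ list $a_1,\dots,a_m$ and then the eigenvalues of $F_1,\dots,F_m$, with multiplicity. Call a *relation* any equation stating that a sum of $n$ coordinates equals another sum of $n$ coordinates, where $n\le mD$ and repetitions are allowed. Let $\mathcal W\subset\mathbb C^{m+D}$ be the subspace defined by the relations that $\xi$ satisfies. It contains $\xi$ and $\mathbf 1=(1,\dots,1)$.

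Only finitely many subspaces $\mathcal W$ can occur. Hence there is $C=C(m,d)\ge1$ such that every $y$ in the projection of $\mathcal W$ onto the first $m$ coordinates has a preimage $\eta\in\mathcal W$ with $\max|\eta_l|\le C\max|y_j|$. We set
$$\delta=\min\{1/m,\ 1/(4C)\}.$$
This number does not depend on $K$.

Take $y_j=a_j-1$, which is the projection of $\xi-\mathbf 1$, and put $\xi'=\xi-\mathbf 1-\eta$. Then $\xi'\in\mathcal W$, its first $m$ coordinates are $0$, and $\max|\eta_l|\le1/4$. If $\mu$ is a sum of $n\le mD$ coordinates of $\xi$, let $\mu'$ be the corresponding sum for $\xi'$. For each $n$, the map $\mu\mapsto\mu'$ is well defined, and
$$|\mu'-(\mu-n)|\le n/4 .$$

Let $\Pi_{i,\mu}$ be the spectral projections of $G_i$. Define
$$G_i'=\sum_\mu\mu'\,\Pi_{i,\mu},\qquad M'(\tau)=e^{\tau G_m'}\cdots e^{\tau G_1'} .$$
We have $e^{\tau G_i}=\sum_\mu e^{\mu\tau}W_{i,\mu}(\tau)$, where $W_{i,\mu}$ is a matrix polynomial with $W_{i,\mu}(0)=\Pi_{i,\mu}$. We also have $e^{\tau G_i'}=\sum_\mu e^{\mu'\tau}W_{i,\mu}(0)$.

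The function $c_k$ is a homogeneous polynomial of degree $k$ in the entries of $M$. Thus $c_k(\tau)=\sum_\mu P_{k,\mu}(\tau)e^{\mu\tau}$, where each $\mu$ is a sum of $km$ coordinates of $\xi$. The same expansion shows that the corresponding function for $M'$ is $\sum_\mu P_{k,\mu}(0)e^{\mu'\tau}$.

Only exponents with $\operatorname{Re}\mu\le0$ occur. For these, $\operatorname{Re}\mu'\le-3km/4\le-9/4$. Hence
$$\det(I-M'(\tau))=1+\big(\text{exponentials whose exponents have real part}\le-9/4\big). \tag{B.4}$$

• **Step-II: every $F_i$ is Hurwitz.** We can write $G_i'=\psi_i(G_i)$, where the polynomial $\psi_i$ is congruent to $\mu'$ modulo $(z-\mu)^D$ for each eigenvalue $\mu$ of $G_i$. Since $a_j'=0$, we have $\psi_i(A_j)=0$ for $j\ne i$. Therefore $G_i'$ vanishes outside block row $i$. Call that block row $Y_i$. Its diagonal block is $\psi_i(F_i)$.

It follows that $e^{\tau G_i'}$ changes only $x_i$, to which it adds $S_iY_ix$, where $S_i=\int_0^\tau e^{s\psi_i(F_i)}ds$. So $M'$ is a block relaxation sweep of Gauss–Seidel type, and we can use the usual factorization of such a sweep. Let $Y$ have block rows $Y_i$, let $Y_-$ be its strictly lower block triangular part, and let $\mathsf S=\operatorname{diag}(S_i)$. Then
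$$(I-\mathsf SY_-)(M'-I)=\mathsf SY .$$
The first factor has determinant $1$. Therefore
$$\det(I-M'(\tau))=\det(-Y)\prod_\lambda\int_0^\tau e^{\lambda's}\,ds,$$
where $\lambda$ runs over the eigenvalues of $F_1,\dots,F_m$, with multiplicity.

By (B.4), this expression tends to $1$ as $\tau\to\infty$. In particular $\det Y\ne0$. A nonzero imaginary $\lambda'$ would make the expression vanish for arbitrarily large $\tau$, so there is none. The factors with $\operatorname{Re}\lambda'<0$ have nonzero limits. Any remaining factor would tend to infinity in modulus. Hence all $\lambda'$ have negative real part, and
$$\det(I-M'(\tau))=\prod_\lambda(1-e^{\lambda'\tau}).$$
In the expansion of this product, a $\lambda'$ of largest real part appears as an exponent with a negative integer coefficient. Comparison with (B.4) gives $\operatorname{Re}\lambda'\le-9/4$ for every $\lambda$. Thus $\operatorname{Re}\lambda\le-1$.

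• **Step-III: the couplings drop out of the trace.** For $j\ne i$, the matrices $F_i$ and $A_j$ now have disjoint spectra. Let $X_{ij}$ be the unique solution of
$$X_{ij}A_j-F_iX_{ij}=\bar b_ik_{ij}.$$
It vanishes exactly when $k_{ij}=0$. The diagonal blocks of $e^{\tau G_i}$ are $e^{\tau F_i}$ and the $e^{\tau A_j}$ with $j\ne i$. Its only other nonzero blocks lie in row $i$, and they are
$$X_{ij}e^{\tau A_j}-e^{\tau F_i}X_{ij}.$$

Expand $\operatorname{tr}M(\tau)$ over closed sequences of block indices $j_0,j_1,\dots,j_m=j_0$ with $j_i\in\{j_{i-1},i\}$. Such a sequence is determined by the nonempty set $\mathcal C=\{i:j_i=i\}$. A singleton $\{i\}$ contributes $\operatorname{tr}(e^{r\tau A_i}e^{\tau F_i})$.

Suppose that $|\mathcal C|\ge2$. For $j\in\mathcal C$, let $j^+$ be the next element of $\mathcal C$ in cyclic order. Let $\ell_j\ge1$ be the cyclic distance from $j$ to $j^+$, so that $\sum_j\ell_j=m$. The contribution of $\mathcal C$ is
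$$\operatorname{tr}\prod_{j\in\mathcal C}\big(X_{j^+j}e^{\tau A_j}-e^{\tau F_{j^+}}X_{j^+j}\big)e^{(\ell_j-1)\tau A_j}.$$
Call $\operatorname{tr}\prod_{j\in\mathcal C}X_{j^+j}e^{\ell_j\tau A_j}$ its *leading part*. This is a polynomial times $\exp(\tau\sum_j\ell_ja_j)$, and $\sum_j\ell_ja_j>m$. By rational independence, different sets $\mathcal C$ give different exponents.

Every other term of $\operatorname{tr}M$ contains a factor $e^{\tau F_i}$. Its exponents therefore have real part below $(m-1)(1+\delta)<m$. Since $\operatorname{tr}M$ is bounded, every leading part vanishes identically.

We claim that this forces $X_{j^+j}=0$ for some $j\in\mathcal C$. If $1\notin\mathcal C$, all the factors are scalars and the claim is clear. Suppose that $1\in\mathcal C$, that $j^+=1$, and that all the matrices $X$ in the product are nonzero. Since $F_1-a_1I$ is a companion matrix, the vector $X_{1j}=k_{1j}(a_jI-F_1)^{-1}e_d$ is a nonzero multiple of
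$$\big(1,\ a_j-a_1,\ \dots,\ (a_j-a_1)^{d-1}\big)^\top .$$
Its last entry is nonzero, so it is a cyclic vector for $N$. Hence $X_{1^+1}e^{\ell_1\tau N}X_{1j}$ is a nonzero polynomial. The other factors are nonzero scalars, so the leading part does not vanish. This contradiction proves the claim.

The whole contribution of each $\mathcal C$ with $|\mathcal C|\ge2$ is therefore zero.

• **Step-IV: conclusion.** Let $\theta$ be the function of Proposition A.5 for the Hurwitz companion matrix $F_1-a_1I$. By Step III,
$$\operatorname{tr}M(\tau)=e^{ma_1\tau}\theta(\tau)+\sum_{j=2}^me^{(F_j+ra_j)\tau}.$$
Since $F_j+ra_j<m<ma_1$, we obtain
$$\|\theta\|_\infty\le\|\operatorname{tr}M\|_\infty+r\le(d+r)\sup_\tau\rho(M(\tau))+r .$$
The stated bound now follows from (2.2).

For $d=30$ and $r\ge2$, we have $(r^{30}-1)/(r+1)\ge r^{29}/2\ge2^{27}r$. Moreover $2^{27}r/(60\cdot30^3)>82r>30+2r$. So the bound exceeds $1$. ∎

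### B.4. Proof of Theorem 2.5

Put $r=m-1$. For the first assertion, take $L=\lfloor\log_2m\rfloor+1$ and $\kappa=1$. For the second, take $L=\lceil\log_2m\rceil$, and use Lemma A.3 to choose $\kappa\in(0,1)$ with $h_n\le\kappa$ for $1\le n<d$. In both cases $r\kappa<2^L-1$, and $h_n\le\kappa$ for all relevant $n\ge1$.

• **Step-I: the pattern.** Choose $\delta\in(0,1)$ so that
$$\omega:=2^L-1-r(\kappa+2^L\delta)>0.$$
Choose integers $q\ge16/\delta^3$ and $J>2Lr/\omega$. For $j=1,\dots,L$ in turn, the pattern has $J2^{j-1}q^{L-j}$ consecutive entries equal to $q^{j-1}$. Put $W=q^{L-1}$. The entries of level $j$ then add up to $JW2^{j-1}$.

• **Step-II: the multipliers.** We verify the hypothesis of Lemma B.1. The case $n=0$ is immediate. For $n\ge1$, define
$$\bar h(x)=\begin{cases}-1+\delta,&x\le\delta n/4,\\ \kappa,&\delta n/4<x<4n/\delta^2,\\ \delta,&x\ge4n/\delta^2.\end{cases}$$
Then $h_n\le\bar h$ by Lemma A.3, and $|\bar h|\le1$.

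In (B.1) we always have $\beta_l\le rW$. Moreover $\beta_l=rw_l$ for all but at most $L$ indices $l$. Hence
$$\frac{\log|\Phi_n(s)|}{s}\le-JW(2^L-1)+rJW\sum_{j=1}^L2^{j-1}\bar h(rq^{j-1}s)+2LrW .$$
We claim that the sum over $j$ is at most $\kappa+2^L\delta$. If $rq^{j-1}s\le\delta n/4$ for all $j$, the sum is negative. Otherwise let $k$ be the first level at which this inequality fails. By the choice of $q$, all later levels have argument at least $4n/\delta^2$. The sum is then at most
$$-(2^{k-1}-1)+2^{k-1}\kappa+2^L\delta\le\kappa+2^L\delta .$$
It follows that $s^{-1}\log|\Phi_n(s)|\le W(2Lr-J\omega)<0$, and Lemma B.1 applies. ∎

### B.5. Proof of Corollary 2.6

Let $u$ be continuously differentiable with $u(0)=0$, and put $K=Du(0)$. The vector field $f+mg_iu_i$ is continuously differentiable, vanishes at $0$, and has Jacobian $G_i$ there. For fixed $\tau$, the period map is therefore defined and continuously differentiable near $0$. Its derivative at $0$ is the monodromy matrix of the linear system.

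By the principle of linearized stability, spectral radius below $1$ gives local exponential stability, and spectral radius above $1$ gives instability. Part (a) now follows from Theorems 2.2 and 2.5, and part (b) from Theorem 2.4. ∎

### B.6. Proof of Proposition 3.1

Up to similarity, each loop has monodromy matrix $M=e^{r\tau N}e^{\tau F_p}$, where $r=m-1$ and $p(z)=(z-\lambda_1)(z-\lambda_2)$. We have
$$\det M=e^{(\lambda_1+\lambda_2)\tau},\qquad\operatorname{tr}M=e^{\lambda_1\tau}+e^{\lambda_2\tau}-r\tau\lambda_1\lambda_2\frac{e^{\lambda_1\tau}-e^{\lambda_2\tau}}{\lambda_1-\lambda_2}.$$
Difference quotients are read as limits when the poles coincide. The condition $\rho(M)<1$ is equivalent to $\det M<1$ together with $\det(I\pm M)>0$.

Stability for all $\tau$ forces $p$ to be Hurwitz. Indeed, $\det M<1$ gives $\lambda_1+\lambda_2<0$. Also $\det(I-M)=m\lambda_1\lambda_2\tau^2+O(\tau^3)$, and this determinant vanishes identically if $\lambda_1\lambda_2=0$. So $\lambda_1\lambda_2>0$.

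Put $x=-\lambda_1\tau/2$ and $y=-\lambda_2\tau/2$. Then
$$\det(I+M)=(1+e^{-2x})(1+e^{-2y})(1-rH),\qquad H=\frac{\tanh y-\tanh x}{1/x-1/y}. \tag{B.5}$$
Let $H_*=\max_{x>0}x(1-\tanh x)=0.2784\ldots$, which lies between $1/4$ and $1/3$.

• **Step-I: sufficiency.** For negative real poles, the conditions $\det M<1$ and $\det(I-M)>0$ hold automatically. It remains to ensure that $rH<1$.

Cauchy's mean value theorem gives $H=\zeta^2/\cosh^2\zeta$ for some $\zeta>0$. Since $\cosh\zeta>1+\zeta^2/2\ge\sqrt2\,\zeta$, we get $H<1/2$. This settles $m\le3$. If $y=qx$ with $q>1$, then $H\le H_*\,q/(q-1)$. This is below $1/3$ for large $q$, which settles $m=4$.

• **Step-II: necessity.** Suppose that $rH<1$ for all $\tau$. If the poles are real with ratio $q>1$, then for every $x>0$,
$$r(\tanh qx-\tanh x)<\frac1x-\frac1{qx}.$$
Summing over $x,qx,q^2x,\dots$ gives $r(1-\tanh x)<1/x$. Hence $rH_*<1$.

Otherwise the poles are equal or complex conjugate. Choose $\tau$ so that $x=\bar y=\alpha+i\beta$ has modulus $1$. Then
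$$H=\frac{\sin\beta\cos\beta}{\beta(\sinh^2\alpha+\cos^2\beta)} .$$
Here $\sinh^2\alpha\le\alpha^2\sinh^21\le1.4(1-\beta^2)\le1.4\cos^2\beta$. Therefore $H\ge\tan\beta/(2.4\beta)\ge1/2.4>H_*$, and again $rH_*<1$.

In both cases $r\le3$, that is, $m\le4$. ∎

## References

[BE95] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[CCLS08] A. Chaillet, Y. Chitour, A. Loría, and M. Sigalotti. Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases. *Mathematics of Control, Signals, and Systems*, 20:135–156, 2008.

[CGLW05] D. Cheng, L. Guo, Y. Lin, and Y. Wang. Stabilization of switched linear systems. *IEEE Transactions on Automatic Control*, 50(5):661–666, 2005.

[CM19] F. Colonius and G. Mazanti. Decay rates for stabilization of linear continuous-time systems with random switching. *Mathematical Control and Related Fields*, 9(1), 2019. arXiv:1511.06461.

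[CPRT17] M. Caponigro, B. Piccoli, F. Rossi, and E. Trélat. Sparse Jurdjevic–Quinn stabilization of dissipative systems. *Automatica*, 86:110–120, 2017.

[CS10] Y. Chitour and M. Sigalotti. On the stabilization of persistently excited linear systems. *SIAM Journal on Control and Optimization*, 48(6):4032–4055, 2010. arXiv:0810.2122.

[FF58] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425, 1958.

[Gök04] C. Gökçek. Stability analysis of periodically switched linear systems using Floquet theory. *Mathematical Problems in Engineering*, 2004(1):1–10, 2004.

[Kha02] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, 3rd edition, 2002.

[LMR14] S. D. Lawley, J. C. Mattingly, and M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. *Communications in Mathematical Sciences*, 12(7), 2014. arXiv:1310.2525.

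[Lue67] D. G. Luenberger. Canonical forms for linear multivariable systems. *IEEE Transactions on Automatic Control*, 12(3):290–293, 1967.

[MC26] D. Mallik and N. Chopra. Commutator-driven stability bounds for periodic switching. arXiv:2607.05829, 2026.

[MSC19] C. Maheshwari, S. Srikant, and D. Chatterjee. Stabilization under round robin scheduling of control inputs in nonlinear systems. arXiv:1905.09507, 2019.

[TV06] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
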